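\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}

\title{Non-Asymptotic Ordering of Natural and Euclidean Gradient Flows\\ for Minimizing KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed at which a gradient flow minimizes the Kullback-Leibler (KL) divergence over the probability simplex depends on the coordinates. Datar and Ay showed that the asymptotic rate of the natural gradient flow lies between those of the Euclidean flows in mixture ($\eta$) and exponential ($\theta$) coordinates. We prove that the losses themselves are ordered at every time, for every dimension, target and initialization. We also quantify the gaps. Let $\lambda_q\le 1/2$ be the largest eigenvalue of the Fisher matrix in $\theta$ coordinates at the target $q$. The loss that the natural gradient flow attains at time $t$ is attained by the $\eta$-gradient flow by time $\min\{2t/3,\,1+\lambda_qt\}$. The loss that the $\theta$-gradient flow attains at time $t$ is attained by the natural gradient flow by time $\min\{t/2,\,\lambda_qt+2\log(1+t)\}$. The slope $\lambda_q$ is optimal in both bounds for every target. The delay $1$ and the factor $1/2$ are optimal universal constants, and a logarithmic term is necessary. Finally, the best universal rate at which the $\eta$-gradient flow contracts the loss is Euler's number $e$.
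\end{abstract}

\section{Introduction}
Since the work of \citet{amari1998}, the natural gradient has been a standard alternative to the Euclidean gradient for fitting statistical models (see \citealp{martens2020}). On a dually flat model, the natural gradient flow of the canonical divergence moves along a straight line in one of the two dual coordinate systems \citep{fujiwara1995}. Recent work bounds the excess Fisher length of this line \citep{sharon2026}, derives rates for the reverse KL divergence from the Fisher spectrum along it \citep{bohara2025}, and obtains scaling laws for gradient descent with a softmax parametrization \citep{benhaim2026}.

The closest work to ours is that of \citet{datar2025}. They minimize $\Lq(p)=D(q\Vert p)$ over the simplex using three flows with a common initial point $p_0$: the Euclidean gradient flows $p_\eta$ and $p_\theta$ in mixture and exponential coordinates, and the natural gradient flow $p_{ng}$. Their main result (Theorem 3 there) states that the loss decays at an exponential rate above $2$ along $p_\eta$, equal to $2$ along $p_{ng}$, and below $2$ along $p_\theta$. The constants come from compactness arguments, and the bound for $p_\eta$ starts at an unspecified time $T$. The theorem therefore orders the three losses only after a time that depends on $q$ and $p_0$. In experiments, they observe that the ordering appears early and that the gaps are wider in higher dimension. We are not aware of a later result that orders the losses at finite times.

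We show that there is no waiting time: for all $p_0\ne q$,
\begin{equation}\label{eq:order}
\Lq(p_\eta(t))<\Lq(p_{ng}(t))<\Lq(p_\theta(t))\qquad\forall t>0.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:order} in a stronger form, with explicit changes of time between the flows (Theorem~\ref{thm:main}). These do not depend on $p_0$, and they depend on the target and the dimension only through one eigenvalue. The natural gradient flow is at least twice as fast as the $\theta$-gradient flow in every $f$-divergence.
\item We give two explicit exponential bounds for the $\eta$-gradient flow (Theorem~\ref{thm:rates}). One has $T=0$, prefactor $\Lq(p_0)$ and rate $e$. The other has $T=1$ and the full rate of the linearized flow.
\item We prove matching lower bounds (Theorem~\ref{thm:sharp}). Two constants remain undetermined: the factor $2/3$, whose best value lies in $[1/2,2/3]$, and the coefficient $2$ of the logarithm, whose best value lies in $[1,2]$. For the cumulative loss we do obtain the optimal factor $1/2$.
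\end{enumerate}

\subsection*{Notation}
Let $\Omega=\{1,\dots,n+1\}$ and let $S_n$ be the set of strictly positive probability vectors on $\Omega$. Vectors in $\mathbb R^{n+1}$ are functions on $\Omega$, and their quotients are taken entrywise. A vector $w\in\mathbb R^n$ is regarded as a function on $\Omega$ by setting $w_{n+1}=0$. We write $\E_p$, $\Var_p$ and $\Cov_p$ for moments under $p$, $\mathbf 1_A$ for the indicator of $A$, and $w(A)=\sum_{i\in A}w_i$. Norms and inner products are Euclidean, and $a_+=\max\{a,0\}$.

\section{Preliminaries on Dual Coordinates and Gradient Flows}
\subsection{Mixture and Exponential Coordinates}
The mixture and exponential coordinates of $p\in S_n$ are $\eta_p=(p_i)_{i\le n}$ and $\theta_p=(\log(p_i/p_{n+1}))_{i\le n}$. Fix a target $q\in S_n$. The Fisher matrix at $q$ in $\theta$ coordinates is $G_q=\operatorname{diag}(\eta_q)-\eta_q\eta_q^T$. Its largest eigenvalue satisfies
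\[
\lambda_q=\max_{w\in\mathbb R^n,\ \|w\|=1}\Var_q(w)\le\min\Big\{\frac12,\ \max_{i\le n}q_i\Big\},
\]
because $\Var_q(w)$ is at most $\frac14(\max w-\min w)^2$ and at most $\E_q[w^2]$. To each $p\in S_n$ we attach
\begin{gather*}
d=p-q,\qquad x=\eta_p-\eta_q,\qquad r=q/p,\qquad R=\|x\|,\\
\delta=\max_{A\subset\Omega}d(A),\qquad \chi^2=\sum_{i\in\Omega}\frac{d_i^2}{p_i}=\Var_p(r),\qquad \omega=\max_{i\in\Omega}x_i-\E_p[x].
\end{gather*}
Thus $x$ and $d$ agree except that $x_{n+1}=0$, and $\delta<1$ is the total variation distance. Since $|d_i|\le\delta$ and $\sum_i|d_i|=2\delta$, we have $R\le\sqrt2\,\delta$.

\subsection{Loss Function and Flow Dynamics}
The loss $\Lq(p)=\sum_iq_i\log(q_i/p_i)$ is convex in $\eta$, and
\begin{equation}\label{eq:grad}
\nabla_\eta\Lq=(r_{n+1}-r_i)_{i\le n},\qquad \nabla_\theta\Lq=x,\qquad \langle\nabla_\eta\Lq,x\rangle=\chi^2.
\end{equation}
It is the case $f=-\log$ of the $f$-divergence $D_f(p)=\sum_iq_if(p_i/q_i)$, where $f:(0,\infty)\to\mathbb R$ is convex.

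Written in terms of $p$, the flows $\dot\eta=-\nabla_\eta\Lq$ and $\dot\theta=-\nabla_\theta\Lq$ are
\begin{align}
p_\eta:\quad&\dot p_i=r_i-r_{n+1}\quad(i\le n),\qquad \dot p_{n+1}=-\textstyle\sum_{i\le n}\dot p_i,\label{eq:eta}\\
p_\theta:\quad&\dot p_i=-p_i\,(x_i-\E_p[x])\quad(i\in\Omega).\label{eq:theta}
\end{align}
The natural gradient flow is $\dot p=q-p$, so that
\[
p_{ng}(t)=N_tp_0,\qquad\text{where}\quad N_sp:=q+e^{-s}(p-q).
\]
The sublevel sets of $\Lq$ are compact in $S_n$, so all three flows exist for all $t\ge0$. If $p_0\neq q$, they never reach $q$ and the loss decreases strictly along each of them.

\section{Non-Asymptotic Convergence Analysis in Continuous Time}
We begin with a general result that compares the gradient flow of a convex function with straight-line motion toward its minimizer.

\begin{proposition}[Comparison with straight-line motion]\label{prop:general}
Let $U\subset\mathbb R^n$ be open and convex, and let $V:U\to[0,\infty)$ be convex and $C^2$ with $V(y_*)=0$. Let $y:[0,\infty)\to U$ solve $\dot y=-\nabla V(y)$ with $R_0:=\|y(0)-y_*\|>0$, and put $z(t)=y_*+e^{-t}(y(0)-y_*)$. Suppose that, for some $\mu>0$ and some bounded, piecewise continuous $h\ge0$,
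\begin{equation}\label{eq:radial}
R^2\le\big(\mu+R\,h(R)\big)\,\langle\nabla V(y),y-y_*\rangle\qquad\text{for all $y\in U$ with }R:=\|y-y_*\|\le R_0.
\end{equation}
Then the following hold for all $t\ge0$.
\begin{itemize}
\item[(i)] With $T=\mu t+\frac\mu2+\int_0^{R_0}h$, we have $V(y(T))\le\min\big\{V(z(t)),\ \frac{R_0^2}{2\mu}e^{-2t}\big\}$.
\item[(ii)] If $h=0$, then $\int_0^tV(y(\mu u))\,\dd u\le\int_0^tV(z(u))\,\dd u$.
\end{itemize}
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:general}.\end{proof}

By \eqref{eq:grad}, condition \eqref{eq:radial} for $\Lq$ is an upper bound on $R^2/\chi^2$. Linearization at $q$ suggests the value $\lambda_q$. The next lemma controls the error on the whole simplex, independently of the dimension.

\begin{lemma}[Bounds on the radial derivative of the loss]\label{lem:radial}
For all $p\ne q$ in $S_n$,
\begin{itemize}
\item[(i)] $R^2/\chi^2\le\frac12$, and $R^2/\chi^2\le\sqrt2R-R^2$ if $R\ge1/\sqrt2$;
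\item[(ii)] $R^2/\chi^2\le\lambda_q+\sqrt2R-R^2$.
\end{itemize}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:radial}.\end{proof}

The delay in Proposition~\ref{prop:general}(i) is too costly for small $t$, and the proposition gives no lower bound for $p_\theta$. For these two purposes we run a Euclidean flow for part of the time and the natural gradient flow afterwards, and differentiate in the switching time. This is the interpolation technique familiar from Markov semigroups \citep{bakry2014}. It requires the following estimates.

\begin{lemma}[Bounds on the dissipation]\label{lem:diss}
Let $p\neq q$ and $s>0$, and put $z=N_sp$, $g=d/z$ and $K=\langle g,d\rangle$. Then
\begin{itemize}
\item[(i)] $\sum_{i\le n}(g_i-g_{n+1})(r_{n+1}-r_i)\ge 2K/\cosh^2(s/2)$;
\item[(ii)] $\Cov_p(g,x)\le\big(\lambda_q+2e^{-s}\delta+(1-e^{-s})\omega\big)K$;
\item[(iii)] $\Cov_p(\phi,x)\le\frac12\langle\phi,d\rangle$ whenever $\phi_i$ is a nondecreasing function of $p_i/q_i$, $i\in\Omega$.
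\end{itemize}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:diss}.\end{proof}

The $\theta$-gradient flow can stay far from $q$ for an arbitrarily long time. Nevertheless, the integral of $\omega$ along it grows at most logarithmically.

\begin{lemma}[Bounds along the $\theta$-gradient flow]\label{lem:theta}
Along $p_\theta$, the function $W(t)=\int_0^t\omega$ satisfies $e^{W(t)}\le(1+t)^2$ and $\delta(t)e^{W(t)}\le1+t$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:theta}.\end{proof}

We can now state the main result.

\begin{theorem}[Ordering at all times]\label{thm:main}
Let $n\ge1$ and $q,p_0\in S_n$, and define
\[
\tau(t)=\min\Big\{1+\lambda_qt,\ \ \frac t2+\frac14,\ \ \frac{t+\sinh t}4\Big\},\qquad
\sigma(t)=\min\Big\{\lambda_qt+2\log(1+t),\ \ \frac t2\Big\}.
\]
Then the following hold for all $t\ge0$.
\begin{itemize}
\item[(i)] $\Lq(p_\eta(\tau(t)))\le\Lq(p_{ng}(t))$.
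\item[(ii)] $\Lq(p_{ng}(\sigma(t)))\le\Lq(p_\theta(t))$. Moreover, $D_f(p_{ng}(t/2))\le D_f(p_\theta(t))$ for every convex $f$.
\item[(iii)] In particular,
\begin{equation}\label{eq:sandwich}
\Lq(p_\eta(2t/3))\le\Lq(p_{ng}(t))\le\Lq(p_\theta(2t)),
\end{equation}
and \eqref{eq:order} holds if $p_0\ne q$.
\item[(iv)] $\int_0^t\Lq(p_\eta(u/2))\,\dd u\le\int_0^t\Lq(p_{ng}(u))\,\dd u\le\int_0^t\Lq(p_\theta(2u))\,\dd u$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:main}.\end{proof}

Since $\lambda_q\le\max_{i\le n}q_i$, the gaps widen as the target spreads out, in line with the experiments of \citet{datar2025}. Take $q$ uniform and $p_0$ arbitrary. The $\eta$-gradient flow at time $2$ is then at least as good as the natural gradient flow at time $n+1$. The natural gradient flow at time $1+2\log(n+2)$ is at least as good as the $\theta$-gradient flow at time $n+1$. As in their Theorem 3, these statements concern the standard coordinates with unit learning rate.

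\subsection{Explicit Convergence Rates in Mixture Coordinates}
\citet{datar2025} prove that $\Lq(p_\eta(t))\le\bar c_\eta e^{-2m_\eta t}$ for $t\ge T$, with some $m_\eta>1$, $\bar c_\eta$ and $T$ depending on the problem. All three constants can be made explicit.

\begin{theorem}[Explicit rates]\label{thm:rates}
For all $n\ge 1$ and $q,p_0\in S_n$,
\begin{itemize}
\item[(i)] $\Lq(p_\eta(t))\le \exp(-e\,t)\,\Lq(p_0)$ for all $t\ge0$;
\item[(ii)] $\displaystyle\Lq(p_\eta(t))\le\frac{\|\eta_{p_0}-\eta_q\|^2}{2\lambda_q}\,e^{-2(t-1)/\lambda_q}\le\frac1{\lambda_q}\,e^{-2(t-1)/\lambda_q}$ for all $t\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:rates}.\end{proof}

The rate $2/\lambda_q\ge4$ in (ii) is that of the flow linearized at $q$. The last bound is uniform in $p_0$, although $\Lq(p_0)$ is unbounded.

\subsection{Optimality of the Constants}
\begin{theorem}[Lower bounds]\label{thm:sharp}\leavevmode
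\begin{itemize}
\item[(i)] Fix $q\in S_n$ and $s,t\ge0$. If $\Lq(p_\eta(s))\le\Lq(p_{ng}(t))$ for all $p_0$, or $\Lq(p_{ng}(s))\le\Lq(p_\theta(t))$ for all $p_0$, then $s\ge\lambda_qt$. For $n\ge2$, the factor $2$ in \eqref{eq:sandwich} and both factors in Theorem~\ref{thm:main}(iv) are optimal, and $2/3$ cannot be replaced by a number below $1/2$.
\item[(ii)] Theorem~\ref{thm:main}(i) is false if $1+\lambda_qt$ is replaced by $c+\lambda_qt$ with $0\le c<1$.
\item[(iii)] If $\ell\ge0$ is a function with $\Lq(p_{ng}(\lambda_qt+\ell(t)))\le\Lq(p_\theta(t))$ for all $n,q,p_0,t$, then $\ell(t)\ge\log(1+t/4)$.
\item[(iv)] Theorem~\ref{thm:rates}(i) is false for every rate larger than $e$.
\item[(v)] There is no $\kappa>0$ such that $D_f(p_\eta(\kappa t))\le D_f(p_{ng}(t))$ for all $q,p_0\in S_2$, all $t\ge 0$ and all convex $f$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:sharp}.\end{proof}

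By (v), the two halves of \eqref{eq:sandwich} differ in kind. The right half holds for all $f$-divergences, whereas the left half depends on the choice of divergence.

\section{Conclusions and Outlook}
The sandwiching of the natural gradient flow between its two Euclidean counterparts holds along entire trajectories. Over long horizons, the speed-up that can be guaranteed from each flow to the next is exactly $1/\lambda_q$. Nonlinearity costs at most one unit of time in the comparison with $p_\eta$, and a logarithmic term in the comparison with $p_\theta$.

We have not decided whether $2/3$ can be replaced by $1/2$ in \eqref{eq:sandwich}. Theorem~\ref{thm:main} gives this for the cumulative loss, and pointwise up to a delay of $\frac14\min\{\sinh t-t,1\}$. Analogous orderings for the reverse KL divergence and for proper exponential subfamilies are further directions for research.

\appendix
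\section{Proofs}
The statements about the three flows are trivial if $p_0=q$, so we assume $p_0\ne q$.

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
\begin{proof}
Write $R(u)=\|y(u)-y_*\|$, $V(u)=V(y(u))$ and $G(u)=\|\nabla V(y(u))\|$. We first show that
\begin{equation}\label{eq:smooth}
V(t_1+\Delta)\le\frac{R(t_1)^2}{4\Delta}\qquad(t_1\ge0,\ \Delta>0),
\end{equation}
which is the continuous-time form of a bound of \citet{drori2014}. Put $t_2=t_1+\Delta$. By convexity, $G$ is nonincreasing, $\frac{\dd}{\dd u}\frac12R^2\le-V$ and $V\le RG$. Since $\dot V=-G^2$, we have $V(u)\ge V(t_2)+(t_2-u)G(t_2)^2$ for $u\le t_2$. Integration over $[t_1,t_2]$ gives
\[
\tfrac12R(t_1)^2\ge\tfrac12R(t_2)^2+\Delta V(t_2)+\tfrac12\Delta^2G(t_2)^2\ge\Delta V(t_2)+\Delta R(t_2)G(t_2)\ge2\Delta V(t_2).
\]

(i) Let $\rho=e^{-t}R_0$. By \eqref{eq:radial}, $\dot R\le-R/(\mu+Rh(R))$. Hence $R$ reaches $\rho$ at a time
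\[
t_1\le\int_\rho^{R_0}\Big(\frac\mu a+h(a)\Big)\dd a=\mu t+\int_\rho^{R_0}h.
\]
Take $\Delta=\frac\mu2+\int_0^\rho h$. Then $t_1+\Delta\le T$, so \eqref{eq:smooth} gives $V(T)\le\rho^2/(4\Delta)\le\rho^2/(2\mu)$. Next, integrate \eqref{eq:radial} along the segment from $y_*$ to $z(t)$ and apply the Cauchy--Schwarz inequality:
\[
V(z(t))\ge\int_0^\rho\frac{a\,\dd a}{\mu+ah(a)}\ge\frac{(\rho^2/2)^2}{\int_0^\rho a(\mu+ah(a))\,\dd a}\ge\frac{\rho^2}{4\Delta}.
\]
This proves (i).

(ii) Let $\Pi$ be the Euclidean projection onto the segment $[y_*,y(0)]$. By convexity,
\[
\frac{\dd}{\dd u}\tfrac12\|y-\Pi y\|^2=\langle\nabla V(y),\Pi y-y\rangle\le V(\Pi y)-V(y).
\]
As $y(0)=\Pi y(0)$, this gives $\int_0^{\mu t}V(y)\le\int_0^{\mu t}V(\Pi y)$. For $h=0$ we have $\|\Pi y(\mu u)-y_*\|\le R(\mu u)\le e^{-u}R_0$. On the segment, $V$ is nondecreasing in the distance from $y_*$. Hence $V(\Pi y(\mu u))\le V(z(u))$, and (ii) follows.
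\end{proof}

\subsection{Proof of Lemma~\ref{lem:radial}}\label{app:radial}
\begin{proof}
For every function $w$ on $\Omega$ we have $\langle w,d\rangle=-\Cov_p(w,r)$. This gives the Hammersley--Chapman--Robbins inequality
\begin{equation}\label{eq:hcr}
\langle w,d\rangle^2\le\chi^2\,\Var_p(w).
\end{equation}

(i) Take $w=\mathbf 1_B$ with $B=\{i:d_i>0\}$. Then $\delta^2\le\chi^2p(B)(1-p(B))$ and $p(B)\ge\delta$. We recover the known bounds $\chi^2\ge4\delta^2$ and, for $\delta\ge\frac12$, $\chi^2\ge\delta/(1-\delta)$ (see \citealp{sason2016}). Both claims follow from $\delta\ge R/\sqrt2$.

(ii) Let $v=x/R$, and for $w\in\mathbb R^n$ put $\beta(w)=\sum_iw_i^3-2\E_q[w]$. Suppose that $J\subset\{1,\dots,n\}$, $\nu=\|v\mathbf 1_J\|>0$ and $w=v\mathbf 1_J/\nu$. Then $\langle w,d\rangle=\nu R$ and $\sum_id_iw_i^2=\nu R\sum_iw_i^3$, so
\[
\Var_p(w)=\Var_q(w)+\nu R\,\beta(w)-\nu^2R^2.
\]
By \eqref{eq:hcr},
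\begin{equation}\label{eq:test}
\frac{R^2}{\chi^2}\le\frac{\Var_q(w)}{\nu^2}+\frac{\beta(w)}{\nu}R-R^2.
\end{equation}
If $\beta(v)\le\sqrt2$, the choice $J=\{1,\dots,n\}$ proves the claim. Assume from now on that $\beta(v)>\sqrt2$. Let $J=\{i:v_i>0\}$, $\nu=\|v\mathbf 1_J\|$, $c_i=(-v_i)_+$ and $c=\max_ic_i$. Then $\nu^2+\sum_ic_i^2=1$ and
\begin{equation}\label{eq:beta}
\beta(v)\le\nu^3+\sum_i(2q_ic_i-c_i^3)\le\nu^3+2c-c^3.
\end{equation}

\emph{Step 1: $\nu^2>\frac12$.} Otherwise $\nu^3\le\nu^2/\sqrt2$, and
\[
\beta(v)\le\tfrac1{\sqrt2}\min\{\tfrac12,1-c^2\}+2c-c^3.
\]
The right side increases on $[0,1/\sqrt2]$, decreases on $[1/\sqrt2,1]$, and equals $\sqrt2$ at $c=1/\sqrt2$. This is a contradiction.

\emph{Step 2: $q_k>\frac34$ for some $k$ with $v_k<0$.} On $[\frac12,1]$ we have $a^{3/2}\le1-\frac54(1-a)$, by convexity and the values at the endpoints. With $a=\nu^2$, \eqref{eq:beta} yields
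\[
\beta(v)\le1+\sum_{i:\,v_i<0}\gamma(q_i),\qquad\gamma(b):=\max_{u\ge0}\big(2bu-\tfrac54u^2-u^3\big).
\]
The function $\gamma$ is convex and nondecreasing, with $\gamma(0)=0$. If all $q_i$ in the sum were at most $\frac34$, they would be weakly majorized by $(\frac34,\frac14,0,\dots)$, and the sum would be at most $\gamma(\frac34)+\gamma(\frac14)$. Dropping the cubic term gives $\gamma(\frac14)\le\frac1{20}$. From $u^3\ge u^2-u/4$ we get $\gamma(\frac34)\le\max_u(\frac74u-\frac94u^2)=\frac{49}{144}$. Then $\beta(v)<1.4<\sqrt2$, again a contradiction.

\emph{Step 3.} Let $w=v\mathbf 1_J/\nu$, $b=q_k$ and $m=\E_q[w]$. Since $0\le w\le1$ and $w_k=0$, we have $\beta(w)\le1$, $m\le1-b$ and $\Var_q(w)\le m-m^2$. The vector $w-\mathbf 1_{\{k\}}\in\mathbb R^n$ has squared norm $2$, so
\[
2\lambda_q\ge\Var_q(w-\mathbf 1_{\{k\}})=\Var_q(w)+b(1-b)+2bm.
\]
Therefore
\[
2\lambda_q-4\Var_q(w)\ge b(1-b)+2bm-3m+3m^2=(1-b-m)(b-3m)\ge0,
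\]
where we used $3m\le3(1-b)\le b$. By Step 1, $\Var_q(w)/\nu^2\le\lambda_q$ and $\beta(w)/\nu\le\sqrt2$. Now \eqref{eq:test} gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:diss}}\label{app:diss}
\begin{proof}
Put $a=1-e^{-s}$, so that $z=p-ad$.

(i) Let $y=z/p=e^{-s}+ar$. Then $\E_p[y]=1$, $g=(1/y-1)/a$ and $a^2K=\E_p[1/y]-1$. The left side of (i) equals $H/a^2$, where
\[
H=\sum_{i\in\Omega}\Big(\frac{y_i}{y_{n+1}}+\frac{y_{n+1}}{y_i}-2\Big).
\]
Write $\max y=A^2$ and $\min y=B^2$, with $e^{-s/2}\le B<1<A$. Keeping only the two extreme terms of $H$ and using the AM--GM inequality,
\[
H\ge(A^2+B^2)\Big(\frac1{y_{n+1}}+\frac{y_{n+1}}{A^2B^2}\Big)-4\ge\frac{2(A-B)^2}{AB}.
\]
As in the proof of Kantorovich's inequality, $1/y\le(A^2+B^2-y)/(A^2B^2)$. Hence
\[
a^2K\le\frac{(A-B)^2-(1-AB)^2}{A^2B^2},\qquad\text{and so}\qquad
\frac{2a^2K}{H}\le\frac1{AB}\Big(1-\frac{(1-AB)^2}{(A-B)^2}\Big).
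\]
If $AB\ge1$, the last expression is at most $1$. Otherwise put $\xi=1/(AB)-1>0$. Then $(1-AB)/(A-B)=\xi/(B^{-1}-A^{-1})$ and $0<B^{-1}-A^{-1}\le B^{-1}-B\le2\sinh(s/2)$. Thus
\[
\frac{2a^2K}H\le1+\xi-\frac{\xi^2}{4\sinh^2(s/2)}\le1+\sinh^2(s/2)=\cosh^2(s/2).
\]

(ii) Since $p_ig_i=d_i+a\,d_i^2/z_i$ and $\sum_id_i=0$,
\[
\Cov_p(g,x)=\sum_ip_ig_i(x_i-\E_p[x])=R^2+a\sum_i\frac{d_i^2}{z_i}(x_i-\E_p[x])\le R^2+a\omega K.
\]
At the point $z$, the quantities $R$ and $\chi^2$ take the values $e^{-s}R$ and $e^{-2s}K$. Lemma~\ref{lem:radial}(ii) at $z$ therefore gives $R^2\le(\lambda_q+\sqrt2e^{-s}R)K\le(\lambda_q+2e^{-s}\delta)K$.

(iii) Both sides are linear in $\phi$ and vanish on constants, and $d_i/p_i$ is an increasing function of $p_i/q_i$. It thus suffices to take $\phi=\mathbf 1_A$, where $A=\{i:d_i/p_i>\gamma\}$ is a nonempty proper subset of $\Omega$ and $\gamma$ is not a value of $d/p$.

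Suppose first that $\gamma\ge0$, and let $C=\{i:d_i<0\}$. Since $x_i\in\{d_i,0\}$,
\[
\sum_{i\in A}p_ix_i\le p(A)d(A),\qquad-\sum_{i\notin A}p_ix_i\le p(C)\sum_{i\in C}|d_i|=p(C)\,d(C^c).
\]
The set $A$ consists of the elements of $C^c$ with the largest ratios $d_i/p_i$, so $p(A)d(C^c)\le p(C^c)d(A)$. Hence
\[
\Cov_p(\mathbf 1_A,x)=p(A^c)\sum_{i\in A}p_ix_i-p(A)\sum_{i\notin A}p_ix_i\le\big(p(A)p(A^c)+p(C)p(C^c)\big)d(A)\le\tfrac12d(A).
\]
This argument used only $\sum_id_i=0$ and $x_i\in\{d_i,0\}$. For $\gamma<0$, apply it to $(-d,-x,A^c)$. That substitution leaves both sides unchanged.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:theta}}\label{app:theta}
\begin{proof}
Let $M=\max_{i\in\Omega}x_i\in[0,1)$, $m=(-\E_p[x])_+$ and $I(t)=\int_0^tm$. Both $\delta$ and $M$ are maxima of finitely many smooth functions of $t$. They are therefore locally Lipschitz, and at almost every $t$ the derivative of each equals that of any function attaining the maximum.

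Let $B=\{i:d_i>0\}$. By \eqref{eq:theta}, $\dot\delta=p(B)\E_p[x]-\sum_{i\in B}p_ix_i$ almost everywhere. Here $x\ge0$ on $B$, $x\le0$ off $B$, and $p(B)\ge\delta$. If $\E_p[x]\ge0$, this gives $\dot\delta\le\E_p[x]-\sum_{i\in B}p_ix_i\le0$. Otherwise it gives $\dot\delta\le-m\,p(B)$. In both cases $\dot\delta\le-m\delta$, so $\delta\le e^{-I}$. Since $\dot I=m\le\delta\le e^{-I}$, we conclude that
\begin{equation}\label{eq:I}
\delta e^{I}\le1,\qquad e^{I}\le1+t.
\end{equation}

If $M>0$, it is attained at some $j\le n$. Then $p_j\ge M$, and \eqref{eq:theta} gives $\dot M=-p_j\omega\le-M\omega$. If $M=0$, it is attained at $n+1$ and $\dot M=0$. Hence $M\le e^{-W}$, and $\dot W\le M+m\le e^{-W}+\dot I$. It follows that $\frac{\dd}{\dd t}e^{W-I}\le e^{-I}\le1$, so $e^{W-I}\le1+t$. Multiplying by each inequality in \eqref{eq:I} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
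\begin{proof}
It suffices to treat each term in $\tau$ and $\sigma$ separately. For $C^1$ curves $s(u)\ge0$ and $p(u)\in S_n$, the curve $z=N_sp$ has velocity $e^{-s}(\dot p-\dot s\,d)$. With $g$ and $K$ as in Lemma~\ref{lem:diss}, we have $q/z=1-e^{-s}g$, and therefore
\begin{equation}\label{eq:interp}
\frac{\dd}{\dd u}\Lq(N_sp)=e^{-2s}\big(\langle g,\dot p\rangle-\dot sK\big).
\end{equation}

(i) We apply Proposition~\ref{prop:general} to $\Lq$ in $\eta$ coordinates. By Lemma~\ref{lem:radial}(i), \eqref{eq:radial} holds with $\mu=\frac12$ and $h=0$. This gives the term $\frac t2+\frac14$.

Condition \eqref{eq:radial} also holds with $\mu=\lambda_q$ and
\begin{equation}\label{eq:h}
h(R)=\begin{cases}\sqrt2-R,&0\le R<1/\sqrt2,\\(1-2\lambda_q)(\sqrt2-R),&1/\sqrt2\le R\le\sqrt2.\end{cases}
\end{equation}
On the first interval this is Lemma~\ref{lem:radial}(ii). On the second it follows from Lemma~\ref{lem:radial}(i), because $2\lambda_q(\sqrt2R-R^2)\le\lambda_q$. Now $R_0<\sqrt2$ and
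\[
\frac{\lambda_q}2+\int_0^{\sqrt2}h=\frac{\lambda_q}2+\frac34+\frac{1-2\lambda_q}4=1,
\]
which gives the term $1+\lambda_qt$.

For the remaining term, let $\tau_0(s)=(s+\sinh s)/4$, so that $\tau_0'(s)=\frac12\cosh^2(s/2)$. Define $s(u)$ for $0\le u\le\tau_0(t)$ by $\tau_0(s(u))=\tau_0(t)-u$, and take $p=p_\eta(u)$. By \eqref{eq:eta} and Lemma~\ref{lem:diss}(i),
\[
\langle g,\dot p\rangle\le-2K/\cosh^2(s/2)=\dot sK.
\]
By \eqref{eq:interp}, $\Lq(N_{s(u)}p_\eta(u))$ is nonincreasing. Its initial value is $\Lq(p_{ng}(t))$ and its final value is $\Lq(p_\eta(\tau_0(t)))$.

(ii) Along $p=p_\theta(u)$ we have $\langle\phi,\dot p\rangle=-\Cov_p(\phi,x)$ for every $\phi$. Let $f$ be convex and $C^1$, and put $s(u)=(t-u)/2$ and $\phi_i=f'((N_sp)_i/q_i)$. Then $\phi_i$ is a nondecreasing function of $p_i/q_i$, and Lemma~\ref{lem:diss}(iii) gives
\[
\frac{\dd}{\dd u}D_f(N_sp)=e^{-s}\big(\tfrac12\langle\phi,d\rangle-\Cov_p(\phi,x)\big)\ge0.
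\]
Comparing $u=0$ with $u=t$ yields $D_f(p_{ng}(t/2))\le D_f(p_\theta(t))$. Every convex $f$ on $(0,\infty)$ is a pointwise limit of convex $C^1$ functions, so this holds in general. The case $f=-\log$ gives the term $t/2$.

For the other term, define $s(u)$ on $[0,t]$ by
\[
e^{s(u)}=1+\int_u^te^{\lambda_q(v-u)+W(v)-W(u)}\big(\lambda_q+2\delta(v)\big)\,\dd v.
\]
Then $s(t)=0$ and $-\dot s=\lambda_q+2e^{-s}\delta+(1-e^{-s})\omega$. By \eqref{eq:interp} and Lemma~\ref{lem:diss}(ii), $\Lq(N_{s(u)}p_\theta(u))$ is nondecreasing. Thus $\Lq(p_{ng}(s(0)))\le\Lq(p_\theta(t))$. By Lemma~\ref{lem:theta},
\[
e^{s(0)}\le1+\int_0^te^{\lambda_qv}\big(\lambda_q(1+v)^2+2(1+v)\big)\,\dd v=e^{\lambda_qt}(1+t)^2.
\]
The claim follows because the loss decreases along $p_{ng}$.

(iii) For $t\le\frac32$ we have $\sinh t\le\frac53t$, and for $t\ge\frac32$ we have $\frac14\le\frac t6$. Hence $\tau(t)\le2t/3$, and \eqref{eq:sandwich} follows from (i) and (ii). Strict decrease of the loss then gives \eqref{eq:order}.

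(iv) The first inequality is Proposition~\ref{prop:general}(ii) with $\mu=\frac12$. The second follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
\begin{proof}
(i) By Gr\"onwall's inequality, it suffices to show that $\|\nabla_\eta\Lq\|^2\ge e\,\Lq$ at every $p\ne q$. Let $m=\min r<1<M=\max r$. By \eqref{eq:grad},
\[
\|\nabla_\eta\Lq\|^2\ge(M-r_{n+1})^2+(r_{n+1}-m)^2\ge\tfrac12(M-m)^2.
\]
Put $b=(1-m)/(M-m)$ and $a=bM$, so that $1-a=(1-b)m$ and $a-b=b(1-b)(M-m)$. We have $\Lq(p)=\E_p[r\log r]$. Bound $r\log r$ by its chord over $[m,M]$, as in \citet[Corollary 2]{binette2019}, and apply Taylor's formula in $a$:
\[
\Lq(p)\le a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=(a-b)^2\int_0^1\frac{(1-u)\,\dd u}{a_u(1-a_u)},\qquad a_u=b+u(a-b).
\]
For fixed $b$ the integral is convex in $a\in(0,1)$. It is therefore at most the larger of its limits at $a=1$ and $a=0$, which are $-\log(b)/(1-b)^2$ and $-\log(1-b)/b^2$. Hence
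\[
\Lq(p)\le(M-m)^2\max\{-b^2\log b,\ -(1-b)^2\log(1-b)\}\le\frac{(M-m)^2}{2e}.
\]

(ii) Use the second bound in Proposition~\ref{prop:general}(i), with $\mu=\lambda_q$, with $h$ from \eqref{eq:h}, and with $(t-1)/\lambda_q$ in place of $t$. Finally, $R_0^2<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
(i) In $\eta$ coordinates, the linearizations of $p_\eta$, $p_{ng}$ and $p_\theta$ at $q$ are $\dot x=-G_q^{-1}x$, $\dot x=-x$ and $\dot x=-G_qx$. Also $\Lq=\frac12x^TG_q^{-1}x+O(R^3)$. Take $\eta_{p_0}=\eta_q+\varepsilon v$, where $v$ is a unit eigenvector of $G_q$ for $\lambda_q$. Solutions depend smoothly on initial data, so for fixed $t$ and $\varepsilon\to0$,
\[
\frac{\Lq(p_\eta(t))}{\Lq(p_0)}\to e^{-2t/\lambda_q},\qquad
\frac{\Lq(p_{ng}(t))}{\Lq(p_0)}\to e^{-2t},\qquad
\frac{\Lq(p_\theta(t))}{\Lq(p_0)}\to e^{-2\lambda_qt}.
\]
Either hypothesis thus forces $s\ge\lambda_qt$. The ratios are bounded by $1$, so the limits can also be integrated in $t$. For $n\ge2$ and $q_1=q_2\to\frac12$, the test vector $(1,-1,0,\dots,0)/\sqrt2$ shows that $\lambda_q\to\frac12$. This gives the remaining claims.

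(ii) Let $n=2$, $0<\varepsilon<\frac14$, $q=(1-2\varepsilon,\varepsilon,\varepsilon)$ and $p_0=(\varepsilon,1-2\varepsilon,\varepsilon)$. Then $\lambda_q\le\operatorname{tr}G_q\le3\varepsilon$. Along $p_\eta$, the derivative $\dot p_3=2r_3-r_1-r_2\le2\varepsilon/p_3-(1-2\varepsilon)$ is negative when $p_3=4\varepsilon$, so $p_3\le4\varepsilon$ at all times. The function $a=p_1+p_3/2-2\varepsilon$ therefore satisfies
\[
a(0)<0,\qquad a\le p_1\le a+2\varepsilon,\qquad \dot a=\frac{r_1-r_2}2\le\frac1{2p_1}.
\]
Hence $\frac{\dd}{\dd s}a_+^2\le1$, and $p_1(s)\le\sqrt s+2\varepsilon$.

Fix $s\in(c,1)$. Since $p_{ng}(t)\ge(1-e^{-t})q$, we can fix $t$, independently of $\varepsilon$, such that $\Lq(p_{ng}(t))\le-\log(1-e^{-t})\le(1-\sqrt s)^2$. For small $\varepsilon$ we have $c+\lambda_qt\le s$, and Pinsker's inequality gives
\[
\Lq(p_\eta(c+\lambda_qt))\ge\Lq(p_\eta(s))\ge2(1-\sqrt s-4\varepsilon)^2>\Lq(p_{ng}(t)).
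\]

(iii) Let $n=1$, $q=(\varepsilon,1-\varepsilon)$ with $\varepsilon<\frac12$, and $p_0=(\frac12,\frac12)$. Along $p_\theta$, the scalar $x=p_1-\varepsilon>0$ satisfies $\dot x=-p_1(1-p_1)x\le-x^2/2$. Thus $x(0)/x(t)\ge1+x(0)t/2$. The loss is strictly increasing in $x>0$, so $\Lq(p_{ng}(s))\le\Lq(p_\theta(t))$ requires $e^s\ge1+x(0)t/2$. As $\varepsilon\to0$, we have $\lambda_q\to0$ and $x(0)\to\frac12$.

(iv) Let $b=e^{-1/2}$, $q=(1-2\varepsilon,\varepsilon,\varepsilon)$ and $p_0=(b,\,1-b-2b\varepsilon,\,2b\varepsilon)$. As $\varepsilon\to0$, we have $r\to(1/b,0,1/(2b))$ at $p_0$. Hence $\|\nabla_\eta\Lq\|^2\to e/2$ and $\Lq(p_0)\to\frac12$. The logarithmic derivative of $\Lq(p_\eta(t))$ at $t=0$ therefore tends to $-e$.

(v) Let $q=(\frac13,\frac13,\frac13)$, $p_0=(\frac25+\varepsilon,\frac15,\frac25-\varepsilon)$ and $f(y)=(y-\frac65)_+$. Near $p_0$ we have $D_f(p)=p_1-\frac25$. At $t=0$, the derivative of $D_f(p_\eta(\kappa t))$ is $\kappa(r_1-r_3)=O(\varepsilon)$, while that of $D_f(p_{ng}(t))$ is $-\frac1{15}-\varepsilon$. For small $\varepsilon$, the inequality thus fails at all small $t>0$.
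\end{proof}
\end{document}
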